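# An Exact Characterization of Valid Optimal Assignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal assignment kernel compares two collections of parts by the weight of a best bijection between them. Kriege, Giscard and Wilson proved that it is positive semidefinite when the base kernel comes from a hierarchy. Tree metrics and Monge costs supply further sufficient conditions. We determine all base kernels for which it is positive semidefinite on multisets. They are described by trees with vectors on their edges, where edges separated by a branching vertex are orthogonal and all other inner products are non-negative. This class is strictly larger than the union of the known ones, and it still permits computation in linear time. We also show that validity for a single cardinality $n\ge2$ implies validity for all cardinalities. As applications we characterize the costs whose optimal transport cost is conditionally negative definite, rule out all non-constant continuous translation-invariant base kernels, and extend the Weisfeiler-Lehman optimal assignment kernel to numerical attributes.

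## 1 Introduction

Graphs and other structured objects are often compared through their parts. A convolution kernel [9] adds the similarities of all pairs of parts, and is positive semidefinite (p.s.d.) whenever the base kernel is. Matching the parts one to one is often more natural [6], but can destroy this property [15]. We ask exactly when the property survives.

Let $k$ be a symmetric real function on $\mathcal X\times\mathcal X$. For multisets $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ over $\mathcal X$, the *optimal assignment kernel* is

$$K_n^k(X,Y)=\max_{\pi\in S_n}\sum_{i=1}^n k(x_i,y_{\pi(i)}).\tag{1}$$

Repetitions model distinct parts with the same label, as in the graph kernels of [10] and the tuples of [15]. Our sufficient condition applies in particular to sets. For the converse some such convention is needed, since a set of size $n$ has only one subset of size $n$.

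**Related work.** Fröhlich et al. [6] introduced optimal assignment kernels. Vert [15] showed, using the six pairs of corners of a square, that the Gaussian base kernel on $\mathbb R^2$ gives an indefinite function. Kriege, Giscard and Wilson [10] considered *strong* kernels, which are non-negative and satisfy $k(x,y)\ge\min\{k(x,z),k(z,y)\}$. Their main theorem expresses (1) for such kernels as a histogram intersection, which is p.s.d. and computable in linear time.

Two other sufficient conditions are known in the language of costs. For a tree metric the optimal cost is an $\ell_1$ distance [5, 11], and hence conditionally negative definite, as noted by Le et al. [12]. This covers strong kernels. For a Monge cost on an ordered set, the sorted assignment is optimal [13], so definiteness passes from the parts to the multisets. Gardner et al. [7] give sufficient conditions for particular ground distances and relate the cost and kernel formulations.

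Less is known about necessity. Cuturi [4] recorded the characterization of negative definite transport distances as an open question. The closest result is Godard's theorem [8] that the Lipschitz-free space of a metric space embeds isometrically into an $L_1$-space if and only if the metric is a tree metric. Together with the description of norms of negative type in [2], it settles the case of *metric* costs when *all* probability measures are admitted. It does not address a fixed cardinality. Nor does it cover general base kernels, whose costs are squared distances and need not satisfy the triangle inequality.

**Our contribution.** We prove that the following are equivalent (Theorem 3):

- $K_n^k$ is p.s.d. for some $n\ge2$.
- $K_n^k$ is p.s.d. for all $n$.
- $k$ is p.s.d., and so is $|k(x,p)-k(x,q)-k(y,p)+k(y,q)|$ as a function of the pairs $(x,y)$ and $(p,q)$.
- $k$ is p.s.d., and on every finite set it is induced by a *threaded tree*.

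Hierarchies, tree metrics and Monge kernels are special threaded trees, and there are others already on four points. The histogram formula and the linear running time of [10] extend to the whole class (Theorem 2 and Corollary 2).

## 2 Preliminaries

A *kernel*, or *valid kernel*, is a symmetric p.s.d. function. Equivalently, it has the form $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a *feature map* $\phi$ into a real Hilbert space. We call the elements of $\mathcal X$ *objects* and write

$$d(x,y)=k(x,x)+k(y,y)-2k(x,y),\qquad \lambda_{pq}(x)=k(x,p)-k(x,q),$$

$$\Delta(x,y;p,q)=\lambda_{pq}(x)-\lambda_{pq}(y).$$

Expanding gives

$$2\Delta(x,y;p,q)=d(x,q)+d(y,p)-d(x,p)-d(y,q).\tag{2}$$

The *convolution kernel* is $C(X,Y)=\sum_{x\in X}\sum_{y\in Y}k(x,y)$. Sums over multisets count multiplicities.

All trees are finite. The edge set of the path between vertices $u$ and $v$ is $P(u,v)$. A *branch* at $v$ is a component of $T-v$ together with the edge joining it to $v$. A vertex of degree at least three is *branching*. A *thread* is a maximal path all of whose inner vertices have degree two. The threads partition the edges. Two edges lie in different threads if and only if they lie in different branches at some branching vertex.

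Given a map $\ell:\mathcal X\to V(T)$, we call the vertices in its image *occupied*, and we write $x$ for $\ell(x)$ when referring to paths and branches.

A *split* is a partition of $\mathcal X$ into two non-empty parts. Two subsets $U,U'$, and the splits they define, *cross* if $U\cap U'$, $U\setminus U'$, $U'\setminus U$ and $\mathcal X\setminus(U\cup U')$ are all non-empty. We use the following result of Buneman [3], see also [14, Theorem 3.1.4].

**Splits-equivalence theorem.** *Let $\Sigma$ be a set of pairwise non-crossing splits of a finite set $\mathcal X$. There are a tree $T$ and a map $\ell:\mathcal X\to V(T)$ such that every vertex of degree at most two is occupied, and such that sending each edge to the split obtained by deleting it is a bijection from $E(T)$ to $\Sigma$.*

Such a tree has at most $2|\mathcal X|$ vertices, and each of its branches contains an object.

## 3 Admissible kernels and threaded trees

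We describe our class of base kernels in two ways. The first can be checked from the kernel values. The second will be used to solve the assignment problem.

**Definition 1 (Admissible Kernel).** A kernel $k$ on $\mathcal X$ is *admissible* if $((x,y),(p,q))\mapsto|\Delta(x,y;p,q)|$ is a kernel on $\mathcal X\times\mathcal X$.

**Definition 2 (Threaded Tree).** A *threaded tree* on $\mathcal X$ consists of a tree $T$, a map $\ell:\mathcal X\to V(T)$ and a kernel $a:E(T)\times E(T)\to\mathbb R_{\ge0}$ with $a(e,f)=0$ whenever $e$ and $f$ lie in different threads. It *induces* a kernel $k$ if

$$d(x,y)=\sum_{e,f\in P(x,y)}a(e,f)\qquad\text{for all }x,y\in\mathcal X.\tag{3}$$

A diagonal $a$ gives a tree metric. If $T$ is a path, we obtain the Monge kernels: those for which the objects can be ordered so that the differences of consecutive feature vectors have pairwise non-negative inner products.

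For an example of neither kind, take the linear kernel on the points $u_1,u_2,u_3,2u_3$, where the $u_i$ are orthonormal. Join the origin to each $u_i$, join $u_3$ to $2u_3$, and let $a$ be the Gram matrix of the edge vectors $u_1,u_2,u_3,u_3$. This threaded tree induces the kernel. Here $d$ is not a metric, as $d(u_1,2u_3)=5>2+1$. The kernel is not Monge either, because any three distinct points in a Monge order form an angle of at least $90^\circ$, whereas $u_1,u_2,u_3$ form an equilateral triangle.

We now construct a threaded tree for an admissible kernel $k$. Fix vectors $g(x,y)$ with

$$\langle g(x,y),g(p,q)\rangle=|\Delta(x,y;p,q)|=|\lambda_{pq}(x)-\lambda_{pq}(y)|.\tag{4}$$

A vector in their span is determined by its inner products with all $g(p,q)$. Thus $g(x,y)=g(y,x)$ and $g(x,x)=0$. Also $\|g(x,y)\|^2=d(x,y)$.

These vectors satisfy a four-point condition, of the kind Bandelt and Steel [1] studied for trees with weights in an abelian monoid.

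**Lemma 1.** *For all $x,y,z,w\in\mathcal X$, two of the following vectors are equal:*

$$S_1=g(x,y)+g(z,w),\qquad S_2=g(x,z)+g(y,w),\qquad S_3=g(x,w)+g(y,z).$$

*Proof.* Let $D_1,D_2,D_3$ be the same sums with $d$ in place of $g$. After renaming the objects, $D_1$ is the smallest. By (2) and (4),

$$\|S_2\|^2=D_2+|D_3-D_1|,\qquad \|S_3\|^2=D_3+|D_2-D_1|,$$

so both equal $D_2+D_3-D_1$. Dropping absolute values and applying (2) again,

$$\langle S_2,S_3\rangle\ge\Delta(x,z;x,w)+\Delta(z,x;z,y)+\Delta(w,y;w,x)+\Delta(y,w;y,z)=D_2+D_3-D_1.$$

Hence $\|S_2-S_3\|^2\le0$. ∎

A *cut* of $k$ is a set $\{x:\lambda_{pq}(x)>t\}$ with $p,q\in\mathcal X$ and $t\in\mathbb R$.

**Lemma 2.** *No two cuts of an admissible kernel cross.*

*Proof.* Suppose that the cuts $U=\{\lambda_{pq}>t\}$ and $U'$ cross. Choose $x\in U\cap U'$, $y\in U\setminus U'$, $z\in U'\setminus U$ and $w\notin U\cup U'$. With $\lambda=\lambda_{pq}$, Eq. (4) gives, for $i=2,3$,

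$$\langle S_i-S_1,g(p,q)\rangle=2\min\{\lambda(x),\lambda(y)\}-2\max\{\lambda(z),\lambda(w)\}>0.$$

So $S_1$ differs from $S_2$ and $S_3$. The same argument for $U'$ shows that $S_2$ differs from $S_1$ and $S_3$. This contradicts Lemma 1. ∎

The cuts therefore define a tree. It remains to find the kernel on its edges.

**Theorem 1.** *Every admissible kernel on a finite set is induced by a threaded tree in which all vertices of degree at most two are occupied and $a(e,e)>0$ for all edges $e$.*

*Proof.* Let $(T,\ell)$ be given by the splits-equivalence theorem for the splits defined by the non-empty proper cuts. We shall use the following observation.

$(\ast)$ *If $u$ is an endpoint of an edge $e$, there are objects $x,x'$ on the same side of $e$ as $u$ such that $P(u,x)\cap P(u,x')=\emptyset$.*

Indeed, if $u$ is occupied, take $x=x'$ at $u$. Otherwise $u$ is branching, and we take $x,x'$ from two branches at $u$ that do not contain $e$.

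*Step 1: vectors on the edges.* Fix $p,q$ and let $t_0<\dots<t_s$ be the values of $\lambda_{pq}$. For $1\le i\le s$, put $\gamma_{pq}(e)=t_i-t_{i-1}$ on the edge $e$ corresponding to the cut $\{\lambda_{pq}>t_{i-1}\}$. These edges are distinct. Put $\gamma_{pq}(e)=0$ on all other edges. By (4),

$$\langle g(x,y),g(p,q)\rangle=\sum_{e\in P(x,y)}\gamma_{pq}(e).\tag{5}$$

The numbers $\gamma_{pq}(e)$ are non-negative and have two further properties.

(A) Every edge $e$ has $\gamma_{pq}(e)>0$ for some $p,q$.

(B) For fixed $p,q$ and any vertex $v$, the edges with $\gamma_{pq}(e)>0$ lie in at most two branches at $v$.

Property (A) holds because every edge comes from a cut. For (B), three such edges in different branches would cut off three disjoint non-empty sets of objects, each an upper or a lower level set of $\lambda_{pq}$. Two of them would be of the same kind and hence nested, which is impossible.

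For an edge $e=uv$, choose $x,x'$ for $u$ and $y,y'$ for $v$ by $(\ast)$, and set

$$g_e=\tfrac12\big(g(x,y)+g(x',y')-g(x,x')-g(y,y')\big).$$

In the corresponding signed sum of four paths, $e$ occurs twice and all other edges cancel. So (5) gives $\langle g_e,g(p,q)\rangle=\gamma_{pq}(e)$. Comparing with (5) for all $p,q$, we obtain

$$g(x,y)=\sum_{e\in P(x,y)}g_e.$$

We use this formula to define $g(u,v)$ for arbitrary vertices. If $u\ne v$, then $g(u,v)\neq0$, since by (A) it has a positive inner product with some $g(p,q)$.

Put $a(e,f)=\langle g_e,g_f\rangle$. This is a kernel with positive diagonal, and (3) holds because $d(x,y)=\|g(x,y)\|^2$.

*Step 2: paths leaving a branching vertex are orthogonal.* Let $x,y,z$ be objects in three different branches at $v$. Write $\xi=g(v,x)$, $\eta=g(v,y)$, $\zeta=g(v,z)$ and

$$\sigma=\|\zeta\|^2+\langle\zeta,\xi\rangle+\langle\zeta,\eta\rangle,\qquad \rho=\langle\xi,\eta\rangle.$$

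By (2),

$$2\Delta(z,x;z,y)=\|\zeta+\xi\|^2+\|\zeta+\eta\|^2-\|\xi+\eta\|^2=2(\sigma-\rho).$$

On the other hand, $\langle g(z,x),g(z,y)\rangle=\sigma+\rho$. Thus (4) says $|\sigma-\rho|=\sigma+\rho$, which forces $\sigma,\rho\ge0$ and $\sigma\rho=0$. By symmetry $\langle\zeta,\xi\rangle$ and $\langle\zeta,\eta\rangle$ are non-negative too. Hence $\sigma\ge\|\zeta\|^2>0$ and $\rho=0$. By symmetry again, $\xi,\eta,\zeta$ are pairwise orthogonal.

*Step 3: different threads are orthogonal.* Let $B_1,B_2,B_3$ be different branches at $v$, and take objects $y$ in $B_2$ and $z$ in $B_3$. By Step 2,

$$\sum_{e\in P(v,y)}\gamma_{yz}(e)=\langle g(v,y),\,g(v,y)+g(v,z)\rangle=\|g(v,y)\|^2>0.$$

So $\gamma_{yz}$ is positive somewhere in $B_2$, and likewise somewhere in $B_3$. By (B) it vanishes on $B_1$. For objects $x,x'$ in $B_1$, using (5) in both orders gives

$$0=\langle g(x,x'),g(y,z)\rangle=\sum_{f\in P(y,z)}\gamma_{xx'}(f).$$

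All summands are non-negative, so all vanish. Every edge of $B_2$ lies on $P(y,z)$ for a suitable $y$. Hence $g(x,x')\perp g_f$ for all edges $f$ of $B_2$. Symmetrically, $g(y,y')\perp g_e$ for all objects $y,y'$ in $B_2$ and edges $e$ of $B_1$.

Let $L_i$ be the span of the vectors $g(v,x)$ and $g(x,x')$ for objects $x,x'$ in $B_i$. Each of these is a sum of edge vectors of $B_i$. The previous paragraph and Step 2 therefore give $L_1\perp L_2$.

For a vertex $u$ in $B_i$, apply $(\ast)$ to the first edge of the path from $u$ to $v$. This gives

$$2g(v,u)=g(v,x)+g(v,x')-g(x,x')\in L_i.$$

Every edge vector of $B_i$ is such a vector $g(v,u)$ or a difference of two of them, and so lies in $L_i$. Thus $a(e,f)=0$ for $e$ in $B_1$ and $f$ in $B_2$.

*Step 4: non-negativity.* Let $e\ne f$ lie in one thread, and write $f=uv$ with $u$ nearer to $e$. Then $u$ has degree two, so it is occupied by an object $p$.

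If $v$ is occupied by an object $q$, then $g_f=g(p,q)$. Otherwise $v$ is branching, and we choose an object $q$ in a branch at $v$ not containing $f$. Then $g_f=g(p,q)-g(v,q)$, and $g_e\perp g(v,q)$ by Step 3. In both cases

$$a(e,f)=\langle g_e,g(p,q)\rangle=\gamma_{pq}(e)\ge0.\qquad∎$$

The converse of Theorem 1 will follow in Section 4.

### 3.1 Feature maps of threaded trees

Let $(T,\ell,a)$ be any threaded tree, and choose vectors $g_e$ with Gram matrix $a$. Root $T$ at a vertex $r$ of degree at most one, so that every thread is a descending path. For vertices and objects define

$$\psi(x)=\sum_{e\in P(r,x)}g_e.$$

**Proposition 1.** *We have $\|\psi(x)-\psi(y)\|^2=\sum_{e,f\in P(x,y)}a(e,f)$. If the threaded tree induces $k$, then*

$$k(x,y)=\langle\psi(x),\psi(y)\rangle+b(x)+b(y),\qquad b(x)=\tfrac12\big(k(x,x)-\|\psi(x)\|^2\big).\tag{6}$$

*Proof.* Let $v$ be the lowest common ancestor of $x$ and $y$. Then

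$$\psi(x)-\psi(y)=\sum_{e\in P(v,x)}g_e-\sum_{e\in P(v,y)}g_e.$$

If both paths are non-empty, then $v$ has two children, so it is not the root and is branching. The two sums are therefore always orthogonal, and changing the minus sign to a plus sign preserves the norm. This proves the first claim. Expanding $d(x,y)=\|\psi(x)-\psi(y)\|^2$ gives (6). ∎

## 4 All valid kernels from optimal assignments

We first solve the assignment problem on a threaded tree, rooted as above. An object $x$ is *below* an edge $e$ if $e\in P(r,x)$. Let $X_e$ be the number of elements of a multiset $X$ below $e$. The next proof combines the bottom-up greedy assignment of [10] with the sorted assignment for Monge costs [13].

**Theorem 2.** *Let $k$ be induced by a threaded tree. For all $n$-element multisets $X,Y$,*

$$K_n^k(X,Y)=\sum_{x\in X}b(x)+\sum_{y\in Y}b(y)+\sum_{e,f\in E(T)}a(e,f)\min\{X_e,Y_f\}.\tag{7}$$

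*Proof.* For a bijection between $X$ and $Y$, let $c_{ef}$ count its pairs $(x,y)$ with $x$ below $e$ and $y$ below $f$. By (6) its weight is

$$\sum_{x\in X}b(x)+\sum_{y\in Y}b(y)+\sum_{e,f}a(e,f)\,c_{ef}.$$

Since $a\ge0$ and $c_{ef}\le\min\{X_e,Y_f\}$, the right side of (7) is an upper bound. It suffices to find one bijection with $c_{ef}=\min\{X_e,Y_f\}$ whenever $e,f$ lie in the same thread.

Process each thread after all threads below it. For a thread with edges $e_1,\dots,e_s$ from top to bottom, list the unmatched elements of $X$ below $e_1$ as follows: first those below $e_s$, then the remaining ones below $e_{s-1}$, and so on. Do the same for $Y$. Match the $i$-th entries of the two lists until one list is exhausted. After the last thread, match any remaining elements arbitrarily.

When this thread is reached, each earlier pair has either both members below $e_s$ or neither member below $e_1$. Let $m$ count the pairs of the first kind. For $e,f$ in the thread, the unmatched elements of $X$ below $e$ are the first $X_e-m$ entries of the first list. Those of $Y$ below $f$ are the first $Y_f-m$ entries of the second. Hence

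$$c_{ef}\ge m+\min\{X_e-m,Y_f-m\}=\min\{X_e,Y_f\}.\qquad∎$$

To recover the theorem of [10], attach a new root above a hierarchy and put the additive weight of each vertex on the edge above it. Then $a$ is diagonal, $b=0$, and (7) is their histogram intersection.

**Corollary 1.** *If a kernel $k$ is induced by a threaded tree, then $K_n^k$ is valid for every $n$.*

*Proof.* By (6),

$$C(X,Y)=n\sum_{x\in X}b(x)+n\sum_{y\in Y}b(y)+\sum_{e,f}a(e,f)X_eY_f.$$

For $0\le i,j\le n$, with $[\cdot]$ denoting an indicator, we have

$$\min\{i,j\}-\frac{ij}{n}=\sum_{s=1}^n\Big([s\le i]-\frac in\Big)\Big([s\le j]-\frac jn\Big).$$

Put $\Psi_s(X)=\sum_e\big([s\le X_e]-X_e/n\big)g_e$. Then (7) becomes

$$K_n^k(X,Y)=\frac1nC(X,Y)+\sum_{s=1}^n\langle\Psi_s(X),\Psi_s(Y)\rangle,$$

which is a sum of kernels. ∎

**Corollary 2.** *Given a threaded tree inducing $k$, an optimal assignment can be found in time $O(n+|V(T)|)$. Its weight is then obtained with $n$ evaluations of $k$.*

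*Proof.* Use linked lists in the proof of Theorem 2. The list for a thread is the concatenation of the lists left over by the threads directly below it, followed by the elements at the lower endpoints of $e_s,\dots,e_1$. There are $O(|V(T)|)$ concatenations, and each element is inserted and matched once. ∎

For the converse, multisets with at most two different objects suffice.

**Lemma 3.** *If $K_n^k$ is valid for some $n\ge2$, then $k$ is an admissible kernel.*

*Proof.* Let $M_{xy}$ consist of one copy of $x$ and $n-1$ copies of $y$. Since $K_n^k(M_{xx},M_{yy})=n\,k(x,y)$, the function $k$ is a kernel.

Write $\Delta=\Delta(x,y;p,q)$ and $A=k(x,q)+k(y,p)+(n-2)k(y,q)$. A bijection from $M_{xy}$ to $M_{pq}$ has weight $A+\Delta$ if it matches the single copies of $x$ and $p$, and weight $A$ otherwise. Expanding also gives $C(M_{xy},M_{pq})/n=A+\Delta/n$. So $R=K_n^k-C/n$ satisfies

$$R(M_{xy},M_{pq})=\max\{\Delta,0\}-\Delta/n.\tag{8}$$

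Let $\Phi$ be a feature map of $K_n^k$ and put

$$G(x,y)=\Phi(M_{xy})+\Phi(M_{yx})-\Phi(M_{xx})-\Phi(M_{yy}).$$

Expand $\langle G(x,y),G(p,q)\rangle$ using $K_n^k=C/n+R$. The terms from $C$ cancel, because $C$ is additive and $M_{xy}\uplus M_{yx}=M_{xx}\uplus M_{yy}$. By (8), the terms from $R$ involving $M_{xx}$, $M_{yy}$, $M_{pp}$ or $M_{qq}$ vanish. Of the four remaining terms, two involve $\Delta$ and two involve $-\Delta$. Hence $\langle G(x,y),G(p,q)\rangle=2|\Delta|$. ∎

These results combine to give the characterization.

**Theorem 3.** *For a symmetric function $k$ on any non-empty set $\mathcal X$, the following are equivalent.*

1. *$K_n^k$ is valid for some $n\ge2$.*
2. *$k$ is an admissible kernel.*
3. *$k$ is a kernel whose restriction to each finite set is induced by a threaded tree.*
4. *$K_n^k$ is valid for all $n\ge1$.*

*Proof.* Lemma 3 gives $1\Rightarrow2$. Admissibility passes to subsets, so Theorem 1 gives $2\Rightarrow3$. Finitely many multisets involve only finitely many objects, so Corollary 1 gives $3\Rightarrow4$. The implication $4\Rightarrow1$ is trivial. ∎

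For $m$ objects, validity for all $n$ is thus decided by testing two matrices, of orders $m$ and $\binom m2$, for positive semidefiniteness.

Multisets of different sizes are compared in [10] by padding the smaller one with a null object $o$. Let $k^\circ$ be the extension of $k$ by $k^\circ(o,\cdot)=k^\circ(\cdot,o)=0$.

**Corollary 3.** *Let $k\ge0$. The padded optimal assignment kernel is valid on all finite multisets if and only if $k^\circ$ is admissible.*

*Proof.* As $k\ge0$, the padded kernel is the maximum weight of a partial matching between the two multisets. This value is unchanged if both are padded to any larger common size. On multisets of size at most $n$, the padded kernel is therefore $K_n^{k^\circ}$. Apply Theorem 3. ∎

## 5 Applications to transport costs and graph kernels

### 5.1 Negative definite transport costs

A symmetric function $D$ is *conditionally negative definite* (c.n.d.) if $\sum_{i,j}t_it_jD(x_i,x_j)\le0$ whenever $\sum_it_i=0$. For any fixed $x_0$, this holds if and only if $D(x,x_0)+D(y,x_0)-D(x,y)-D(x_0,x_0)$ is a kernel (see [7, Lemma 1]). The c.n.d. functions with zero diagonal are exactly the squared distances of maps into Hilbert space.

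Let $c$ be a symmetric cost on $\mathcal X$ with zero diagonal. For finitely supported probability measures $\mu,\nu$, let $W_c(\mu,\nu)$ be the least expected cost of a coupling.

**Corollary 4.** *The following are equivalent.*

1. *$W_c$ is c.n.d.*
2. *$W_c$ is c.n.d. on the measures $(\delta_x+\delta_y)/2$ with $x,y\in\mathcal X$.*
3. *On each finite set, $c(x,y)=\sum_{e,f\in P(x,y)}a(e,f)$ for some threaded tree.*

*If $c$ is a metric, these conditions hold if and only if $c$ is a tree metric on each finite set.*

*Proof.* Fix $x_0$ and put $k(x,y)=\frac12\big(c(x,x_0)+c(y,x_0)-c(x,y)\big)$, so that $d=c$. For the empirical measures $\mu_X,\mu_Y$ of $n$-element multisets,

$$\tfrac2nK_n^k(X,Y)=W_c(\mu_X,\delta_{x_0})+W_c(\mu_Y,\delta_{x_0})-W_c(\mu_X,\mu_Y).$$

So $K_n^k$ is valid exactly when $W_c$ is c.n.d. on these measures. Theorem 3 now gives $2\Rightarrow3$.

Under condition 3, $c$ is c.n.d. by Proposition 1, so $k$ is a kernel. By Theorem 3, $W_c$ is c.n.d. on measures with rational weights. Condition 1 follows by continuity in the weights. The implication $1\Rightarrow2$ is trivial.

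Tree metrics satisfy condition 3. Conversely, let $c$ be a metric satisfying the conditions, and take the tree of Theorem 1 on a finite set. Suppose that $a(e,f)>0$ with $e\ne f$. A vertex between $e$ and $f$ has degree two, so it is occupied by an object $p$. Choose objects $x,y$ with $e\in P(x,p)$ and $f\in P(p,y)$. Then

$$c(x,y)\ge c(x,p)+c(p,y)+2a(e,f),$$

contradicting the triangle inequality. So $a$ is diagonal. ∎

This answers the question in [4] for all symmetric costs with zero diagonal. For metrics, the equivalence of condition 1 with the tree property also follows from [2, 8], as noted in the introduction. For the quadratic cost in the plane, the criterion becomes explicit.

**Corollary 5.** *Let $S\subseteq\mathbb R^2$ have at least four points. The 2-Wasserstein distance on finitely supported probability measures on $S$ embeds isometrically into a Hilbert space if and only if, in some orthonormal coordinates, $S$ is a chain for the coordinatewise order.*

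*Proof.* Apply Corollary 4 with $c(x,y)=\|x-y\|^2$. The consecutive differences of a finite chain have non-negative inner products, so they serve as edge vectors of a path.

For the converse, the orthonormal bases in which a given finite set is a chain form a closed subset of the compact group $O(2)$. We may therefore assume that $S$ is finite. Take the tree of Theorem 1. By Proposition 1, $\psi(S)$ is isometric to $S$, so any four of its points are affinely dependent.

Suppose that $v$ is branching. Choose $x,y,z$ in three different branches and a fourth point $w$, named so that $w$ is not in the branch of $y$ or of $z$. For a point $p$ in a branch, $\psi(p)-\psi(v)$ lies in the span of the edge vectors of that branch, and is non-zero by Proposition 1. These spans are mutually orthogonal. Projecting onto them shows that $y$ and $z$ have coefficient zero in any affine dependence of the four points. This forces $\psi(x)=\psi(w)$, a contradiction.

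So $T$ is a path. Along it, all differences of a later and an earlier point have pairwise non-negative inner products. In the plane such vectors lie in a common quadrant. ∎

### 5.2 Continuous base kernels

Lemma 2 shows that Vert's counterexample reflects a general obstruction.

**Corollary 6.** *Let $k$ be a continuous kernel on $\mathbb R^m$. Then $K_n^k$ fails to be valid for every $n\ge2$ in each of the following cases:*

1. *$m\ge2$ and $d(x,y)>0$ for all $x\ne y$;*
2. *$m\ge1$ and $k$ is translation-invariant and not constant.*

*Proof.* Suppose otherwise. By Theorem 3 and Lemma 2, no two cuts of any restriction of $k$ cross.

In case 1, restrict $k$ to a circle and take $z\ne w$ on it. Since $\lambda_{zw}(z)-\lambda_{zw}(w)=d(z,w)>0$, we can choose $t$ strictly between these two values. The component of $U=\{\lambda_{zw}>t\}$ containing $z$ is an open arc that avoids a neighbourhood of $w$. Its endpoints $p,q$ are therefore distinct, and they lie outside $U$. In the same way, $\lambda_{pq}$ defines a cut $U'$ that contains a neighbourhood of $p$ and avoids one of $q$. Both neighbourhoods meet $U$ and its complement, so $U$ and $U'$ cross.

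In case 2, fix $z\neq0$ and restrict $k$ to the line $\mathbb Rz$. Write $\kappa(t)=k(tz,0)$ and $\lambda(t)=\kappa(t-1)-\kappa(t)$. All translates of strict upper level sets of $\pm\lambda$ are cuts.

If $\lambda$ is not monotone, then after a possible change of sign there are $t_1<t_2<t_3$ and $\theta$ with $\lambda(t_1),\lambda(t_3)<\theta<\lambda(t_2)$. Let $(\alpha,\beta)$ be the component of $U=\{\lambda>\theta\}$ containing $t_2$. For small $s>0$, the points $t_2$, $\alpha+s$, $\beta$ and $t_1$ show that $U$ and $U+s$ cross.

So $\lambda$ is monotone. Its sums over consecutive integers telescope, and they are bounded because $|\kappa|\le\kappa(0)$. Its limits at $\pm\infty$ are therefore zero, and $\lambda\equiv0$. Evaluating at $t=1$ gives $k(z,0)=k(0,0)$. As $z$ was arbitrary, $k$ is constant. ∎

By continuity, these failures also occur on sets without repeated elements. In particular, Gaussian and Laplacian base kernels fail at every bandwidth, even on the real line.

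### 5.3 Weisfeiler-Lehman assignment kernels with attributes

Let $\tau_0,\dots,\tau_h$ be the Weisfeiler-Lehman vertex colourings, each of which refines the previous one. Suppose that each vertex also has an attribute $\alpha(v)\ge0$. Consider the base kernel

$$k(u,v)=\sum_{i=0}^h[\tau_i(u)=\tau_i(v)]+[\tau_h(u)=\tau_h(v)]\,\alpha(u)\alpha(v).$$

The first sum is the base kernel of WL-OA [10]. In general $k$ is neither strong nor Monge, and $d$ is not a metric.

For any finite collection of graphs, a threaded tree inducing $k^\circ$ is obtained as follows.

- Take the hierarchy of colour classes under a common top vertex, with orthonormal vectors on its edges.
- Attach a root occupied by $o$ above the top vertex, using an edge with the zero vector.
- Below each class $c$ of $\tau_h$, hang a path with one vertex for each attribute value $\alpha_1<\alpha_2<\cdots$ in that class. Its $j$-th edge gets the vector $(\alpha_j-\alpha_{j-1})u_c$, where $\alpha_0=0$ and the $u_c$ are further orthonormal vectors.

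Place each graph vertex according to its final colour and its attribute. Then $k^\circ(u,v)=\langle\psi(u),\psi(v)\rangle$, so $b=0$. By Theorem 3 and Corollary 3 the resulting graph kernel is valid. Theorem 2 evaluates it as

$$K(G,H)=K_{\text{WL-OA}}(G,H)+\sum_c\sum_{j\ge1}\alpha_{c,j}(G)\,\alpha_{c,j}(H).$$

Here $\alpha_{c,j}(G)$ is the $j$-th largest attribute among the vertices of $G$ with final colour $c$, and is zero if there are fewer than $j$ of them. After colour refinement and sorting, each kernel value takes linear time.

## 6 Conclusions and future work

The optimal assignment kernel on multisets is valid exactly when the base kernel is induced by threaded trees on finite sets, and validity is already decided by multisets of size two. Given the tree, every valid optimal assignment kernel can be computed in linear time. We have not evaluated the enlarged class experimentally, and learning the edge kernel $a$ from data is a natural next step. It also remains open whether the characterization is stable, that is, whether a nearly p.s.d. assignment kernel must have a nearly admissible base kernel.

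## References

[1] H.-J. Bandelt and M. A. Steel. Symmetric matrices representable by weighted trees over a cancellative abelian monoid. *SIAM J. Discrete Math.* 8, 1995.

[2] J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.

[3] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press, 1971.

[4] M. Cuturi. Positivity and transportation. arXiv:1209.2655, 2012.

[5] S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B* 74, 2012.

[6] H. Fröhlich, J. K. Wegner, F. Sieker and A. Zell. Optimal assignment kernels for attributed molecular graphs. *ICML*, 2005.

[7] A. Gardner, C. A. Duncan, J. Kanno and R. R. Selmic. On the definiteness of earth mover's distance and its relation to set intersection. arXiv:1510.02833.

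[8] A. Godard. Tree metrics and their Lipschitz-free spaces. *Proc. Amer. Math. Soc.* 138, 2010. arXiv:0904.3178.

[9] D. Haussler. Convolution kernels on discrete structures. Technical report, UC Santa Cruz, 1999.

[10] N. M. Kriege, P.-L. Giscard and R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. *NIPS*, 2016. arXiv:1606.01141.

[11] N. M. Kriege, P.-L. Giscard, F. Bause and R. C. Wilson. Computing optimal assignments in linear time for approximate graph matching. *ICDM*, 2019. arXiv:1901.10356.

[12] T. Le, M. Yamada, K. Fukumizu and M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019. arXiv:1902.00342.

[13] R. E. Burkard, B. Klinz and R. Rudolf. Perspectives of Monge properties in optimization. *Discrete Appl. Math.* 70, 1996.

[14] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[15] J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061, 2008.
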